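\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bmax}{b_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Exact Worst-Case Ratios of Matching Algorithms for \\
Bounded Edge Coloring and Crossbar Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case performance of the three matching algorithms
that Turner proposed for the bounded edge coloring problem.
On bipartite graphs, with ties broken arbitrarily, the maximum size, maximum degree
and priority matching algorithms have performance ratios of exactly $3$, $5/3$ and $3/2$.
The lower bounds hold for simple graphs with unique input bounds.
The upper bounds hold relative to the elementary degree bound $D$, so every bipartite
instance can be colored with no color above $3D/2$.
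We also determine the ratio for the finishing time of the online {\sl longest port first}
scheduler, again with arbitrary ties. It is exactly $3/2$ when each input receives at most
one packet per step, and exactly $7/4$ when arrivals are unrestricted.
\end{abstract}

\section{Introduction}

In the {\sl bounded edge coloring problem}~\cite{turner}, every edge $e$ of a graph $G$
comes with a positive integer {\sl bound} $b(e)$. We must give each edge an integer color
$c(e)\geq b(e)$, with adjacent edges colored differently, so as to minimize the largest
color. The optimal value is denoted by $C^*$. Except in section 5, our graphs are bipartite,
with sides called {\sl inputs} and {\sl outputs}, and parallel edges are allowed.
A graph has {\sl unique input bounds} if no input has two edges with the same bound.

One can think of the edges as packets waiting to cross a switch, of the bounds as their
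arrival times and of the colors as their transfer times. Unique input bounds then mean that an
input receives at most one packet per step. If $G^k$ is the subgraph of edges with bounds
$\geq k$ and $\Delta$ denotes maximum degree, then the {\sl degree bound}
$$
D=\max_{1\leq k\leq \bmax}\ \bigl(k-1+\Delta(G^k)\bigr)
$$
is at most $C^*$. Here $\bmax$ is the largest bound. With unique input bounds, $D$ is
the time at which an ideal output-queued switch sends its last packet.

We study algorithms that work in steps $t=1,2,\ldots$. An edge is {\sl pending} in step $t$
if its bound is at most $t$ and it was not colored in an earlier step. Step $t$ gives color
$t$ to a matching of pending edges. Let $p_t(x)$ be the number of pending edges at vertex $x$.
Let $d_t(x)$ be the number of all uncolored edges at $x$, pending or not, when the step begins.
The first three rules below are from~\cite{turner}.
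\begin{itemize}
\item The {\sl maximum size} algorithm takes any maximum size matching.
\item The {\sl maximum degree} algorithm takes a maximum size matching that covers as many
as possible of the vertices with the largest $d_t$.
\item The {\sl priority} algorithm takes a maximum size matching that covers as many as
possible of the vertices with the largest $d_t$, then as many as possible with the next
largest, and so on.
\item {\sl Longest port first} (LPF)~\cite{mm} takes a matching that maximizes the sum of
$p_t$ over the covered vertices. Such a matching has maximum size. This is the online
counterpart of the priority algorithm, in which only pending edges count toward the degrees.
\end{itemize}
A run is {\sl legal} if each matching obeys the rule, with ties broken in any way.
We write $C$ for the largest color used. The {\sl performance ratio} of an algorithm is the
supremum of $C/C^*$ over all instances and legal runs.

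Turner obtained a ratio of $3/2$ with a flow-based splitting method. The maximum degree and
priority algorithms did much better in his experiments, but on their own they were only shown
to satisfy $C\leq \bmax+\Delta-1$, which gives a ratio of at most 2. He named the gap between
guarantees and measurements as the main open problem. We settle the worst-case side of that
question for the matching algorithms, with the results in Table~\ref{results}.
The priority algorithm achieves $3/2$ with no splitting, and no analysis can give it a
smaller ratio. The maximum size algorithm can be far worse than simply waiting for the last
packet to arrive, which costs at most a factor of 2.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
algorithm & $C$ is at most & exact ratio \\ \hline
maximum size & $3D-2$ & $3$ \\
maximum degree & $(5D-1)/3$ & $5/3$ \\
priority & $3D/2$ & $3/2$ \\
LPF, unique input bounds & $3D/2$ & $3/2$ \\
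LPF, unrestricted bounds & $(7D-1)/4$ & $7/4$
\end{tabular}
\caption{Results for bipartite graphs. The first three rows hold with or without unique input bounds.}
\label{results}
\end{table}

The closest earlier work concerns the case in which all packets are present at the start.
There, Gupta, Sanghavi and Shroff~\cite{gss} show that any rule that covers all vertices of
maximum degree is optimal, LPF included, while maximum size matchings can lose a factor
approaching 2. Ratios of at most $3/2$ are known for vertex-weighted rules on non-bipartite
multigraphs without arrivals (see~\cite{sgj}), where the loss comes from odd cycles.
With arrivals, matching rules have been analyzed for throughput~\cite{gss,mm} and for traffic
that is limited over time windows~\cite{wh}. Linear programming methods have been
applied to the same switch model with response time and coflow objectives~\cite{jrs,rs}.

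Section 2 proves the upper bounds for the three algorithms of~\cite{turner}, and section 3
constructs instances that meet them. Section 4 treats LPF. Section 5 extends the $3/2$ bound,
up to an additive constant, to a variant of the priority algorithm on simple graphs that need
not be bipartite.

\section{Upper Bounds}

We need only two facts about the degree bound. One is that $\bmax\leq D$. The other is that
for $1\leq r\leq D+1$,
\begin{equation}\label{count}
\hbox{no vertex has more than $D-r+1$ edges with bounds $\geq r$.}
\end{equation}
In particular, all degrees are at most $D$.

The maximum size algorithm is handled by the usual count for maximal matchings. An edge can
be passed over only in a step that colors one of its at most $2D-2$ neighboring edges.
So $C\leq \bmax+2D-2\leq 3D-2$.

For the other algorithms, call a vertex {\sl idle} in a step if the matching does not cover it,
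and define the {\sl lag} of $x$ in step $t$ by
$$
\ell_t(x)=d_t(x)+t-1-D .
$$
If $x$ still has uncolored edges, then $C\geq D+\ell_t(x)$. The lag starts at zero or less,
grows by one when $x$ is idle and is unchanged when $x$ is matched. Together with
(\ref{count}) for $r=t+1$, this gives
\begin{equation}\label{lag}
\ell_t(x)\leq t-1, \qquad\hbox{and}\qquad p_t(x)\geq \ell_t(x)+1 \quad\hbox{for } t\leq D .
\end{equation}
Let $\Lambda_t$ be the largest lag in step $t$. It is attained by exactly those vertices that
have the largest $d_t$.

Suppose that $x$ is idle in step $t$. Let $S(x)$ consist of $x$ and all vertices that can be
reached from $x$ by alternating paths of even length in the graph of pending edges.
Since the matching has maximum size, every pending neighbor of $S(x)$ is matched, and its mate
lies in $S(x)-\{x\}$. So $S(x)$ has fewer than $|S(x)|$ pending neighbors, and counting edges
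gives the following.

\begin{lemma}\label{hall}
If every vertex of $S(x)$ has at least $p\geq 1$ pending edges, then some vertex has at least
$p+1$ pending edges to $S(x)$.
\end{lemma}

For each $y\neq x$ in $S(x)$, reversing an alternating path produces a matching that covers
$x$ in place of $y$. Hence every $y\in S(x)$ has $d_t(y)\geq d_t(x)$ under the priority
algorithm, and $p_t(y)\geq p_t(x)$ under LPF. Under the maximum degree algorithm, if $x$ has
the largest $d_t$ then so does every $y\in S(x)$.

Now consider a run of any of these three algorithms with $C>D$, and let $L=C-D-1$.
We have $\Lambda_1\leq 0$ and $\Lambda_C=L+1$, so in some step $t<C$ the largest lag rises
from $L$ to $L+1$. Some vertex $x$ with the largest $d_t$ is idle in that step.
If $t\geq\bmax$, then $p_t=d_t$, and Lemma~\ref{hall} produces a vertex of still larger degree,
which is impossible. (This last argument is the optimality result of~\cite{gss}.)
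We record the conclusion.

\begin{lemma}\label{critical}
Suppose that a run of the maximum degree algorithm, the priority algorithm or LPF has
$L=C-D-1\geq 0$. Then in some step $t<\bmax$ there is an idle vertex $x$ with
$\ell_t(x)=\Lambda_t=L$.
\end{lemma}

For the maximum degree and priority algorithms, all vertices of $S(x)$ have lag $L$ in this
step. By (\ref{lag}) and Lemma~\ref{hall},
\begin{equation}\label{heavy}
\hbox{some vertex $v$ has $q\geq L+2$ pending edges to vertices of lag $L$ in step $t$.}
\end{equation}

Among these $q$ edges, let $uv$ have the smallest bound, say $r$. By (\ref{count}),
$q+r-1\leq D$. Since $\ell_r(u)\leq r-1$, vertex $u$ is idle in at least $L-r+1$ of the steps
$r,\ldots,t-1$. The edge $uv$ is pending in all of these, so $v$ is matched in them, and
therefore $q+L-r+1\leq D$. Adding the two inequalities gives $2q+L\leq 2D$. Hence
$3L+4\leq 2D$, and $C=D+L+1\leq(5D-1)/3$.

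This argument says nothing about the bounds of the edges that kept $v$ busy. Under the priority
algorithm we can say more. A vertex that takes $v$ away from $u$ has at least as much lag as $u$.
If its edge to $v$ has a small bound, then it too must have waited for $v$. The next lemma follows
this reasoning back in time. We state it in a form that will also apply to LPF, and its proof does
not use bipartiteness.

\begin{lemma}\label{chain}
Fix a run and a vertex $v$. Suppose that numbers $\lambda_s(u)$ are given for the neighbors $u$ of
$v$, and that for every step $s$,
\begin{itemize}
\item[(a)] $\lambda_s(u)\leq s-1$;
\item[(b)] $\lambda_{s+1}(u)\leq\lambda_s(u)+1$, and $\lambda_{s+1}(u)\leq\lambda_s(u)$ if $u$ is
matched in step $s$;
\item[(c)] if $u$ is idle and an edge $uv$ is pending in step $s$, then $v$ is matched to a vertex
$u'$ with $\lambda_s(u')\geq\lambda_s(u)$.
\end{itemize}
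If in some step $t$ there are $q\geq 1$ pending edges from $v$ to vertices $u$ with
$\lambda_t(u)\geq L$, then $q+L\leq D$.
\end{lemma}

To prove this, let $\tau(e)=\min\{c(e),t\}$. Build a set $F$ of edges at $v$ by starting with the
$q$ given edges and applying the following rule for as long as it adds something.
\begin{quote}
If $e=uv$ is in $F$, and $u$ is idle in a step $s$ with $b(e)\leq s<\tau(e)$, add the edge at
$v$ that has color $s$.
\end{quote}
That edge exists by (c). Let $w(s)$ be the number of edges in the final set $F$ with colors in
$s,\ldots,t-1$. We claim that
\begin{equation}\label{invariant}
\lambda_s(u)+w(s)\geq L \qquad\hbox{whenever } e=uv\in F \hbox{ and } b(e)\leq s\leq\tau(e).
\end{equation}
For a fixed edge $e$, the left side does not increase with $s$ over this range. Indeed, by (b),
$\lambda_s(u)$ can grow only when $u$ is idle, and then by at most one, while $w$ drops by one in
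every such step. So it suffices to check $s=\tau(e)$, which we do in the order in which edges
joined $F$. For the $q$ given edges, this is the hypothesis. If $e'=u'v$ was added on account of
$e=uv$ and step $s$, then $\tau(e')=s$, and (c) gives
$\lambda_s(u')+w(s)\geq\lambda_s(u)+w(s)\geq L$. This proves (\ref{invariant}).

Let $r$ be the smallest bound in $F$. By (\ref{invariant}) and (a), $w(r)\geq L-r+1$. The $q$ given
edges have colors $\geq t$, so $w(r)$ does not count them. Every edge of $F$ has bound at least $r$,
and so (\ref{count}) gives
$$
q+L-r+1\leq |F|\leq D-r+1 ,
$$
which proves the lemma.

Under the priority algorithm, the lags satisfy (a) and (b). They also satisfy (c), since otherwise
$v$ could be matched to $u$ in place of $u'$. Applying Lemma~\ref{chain} to (\ref{heavy}) gives
$2L+2\leq D$, that is, $C\leq 3D/2$. We have now proved all three bounds.

\begin{theorem}\label{upper}
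On a bipartite instance, every legal run has $C\leq 3D-2$ for the maximum size algorithm,
$C\leq(5D-1)/3$ for the maximum degree algorithm, and $C\leq 3D/2$ for the priority algorithm.
In particular, $D\leq C^*\leq\lfloor 3D/2\rfloor$.
\end{theorem}

\section{Lower Bounds}

Each construction in this section comes with a good coloring and with an intended run, which we
must show to be legal. All four rules maximize quantities that add over the components of the
pending graph. So we may check legality one component at a time, and we may leave the algorithm to
make any legal choice in parts of the graph that we no longer need.

Giving a vertex a {\sl pendant edge} means joining it to a new leaf. The good colorings use the
following {\sl pendant rule}. Suppose that the pendant edges at $x$ have distinct bounds in
$r,\ldots,n$, and that at most one other edge at $x$ has a color $\geq r$. Then the pendant edges
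can be colored without exceeding $n+1$. Those with bounds at least that color get their bounds
plus one, and the others get their bounds.

\subsection*{Maximum size matchings}

We first need a way to keep a vertex $w$ busy in a chosen step $s$, where $2\leq s\leq n$.
A {\sl blocker} for $w$ and $s$ is a new vertex $x$, joined to $w$ by a {\sl blocker edge}.
\begin{itemize}
\item If $w$ is an input, the blocker edge has a chosen bound $r\leq s$, and $x$ gets pendant edges
with bounds $r,\ldots,s-1$.
\item If $w$ is an output, the blocker edge has bound 1, and $x$ gets pendant edges with bounds
$2,\ldots,s-1$. An output that has blockers also gets a single pendant edge with bound 1.
\end{itemize}
The second form keeps the bounds at the input $x$ distinct. In the intended run, all these pendant
edges are colored with their bounds, and $wx$ gets color $s$. So whenever $wx$ is pending, one of its
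ends is matched, and in step $s$ it is the only pending edge at $x$. This is useful because
\begin{equation}\label{leaf}
\hbox{a maximal matching has maximum size if each of its edges has an end of degree one.}
\end{equation}
Indeed, an augmenting path for a maximal matching contains a matched edge, and both ends of that edge
have degree at least two.

Let $n\geq 8$. We build a rooted tree, the {\sl skeleton}, in the spirit of the recursive trees that
defeat first-fit vertex coloring~\cite{gl}. The root is an input with label $2n-7$. A vertex with
label $j$ has one child for each positive label in the sequence $j-1,j-3,j-5,\ldots$. The edges to
these children, in this order, get bounds $n,n-1,n-2,\ldots$, except that we skip the bound of the
edge to the parent.

Let $y$ be a non-root skeleton vertex, and let $r$ be the bound of its parent edge. Give $y$ a blocker
for each of the $k=n-r+1$ steps $r,\ldots,n$. If the parent has label $j$ and $y$ has label $j-1-2i$,
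then $k\leq i+2$, and $y$ has $m\leq (j-1)/2-i\leq n-4-i$ children. Thus $k+m\leq n-2$. It follows
that $r\geq 3$, and that the edges to the children of $y$ have bounds at least $n-m\geq k+2$.
If $y$ is an input, its blocker edges get the $k$ smallest positive bounds other than $r$, in the order
of their steps. These are at most $k+1$, and none exceeds its step, since $r\geq 3$. The result is a
tree with unique input bounds.

For a good coloring, color the skeleton edges, and the blocker edges at skeleton inputs, with their
bounds. A skeleton output has degree $m+k+2\leq n$, so its edges of bound 1 can take unused colors
$\leq n$. The pendant rule takes care of the rest, giving $C^*\leq n+1$.

In the intended run, the edge from a vertex with label $j$ to its parent gets color $n+j$. In steps up
to $n$, each pending skeleton edge has its child end matched to a blocker, so these steps are legal by
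(\ref{leaf}). In step $n+j$, the chosen edges form a matching, and their child ends have no other
pending edges. Any other pending edge has a child end with some label $j'>j$. If $j'-j$ is odd, that
end has a child with label $j$. If $j'-j$ is even, the parent end has one. So the matching is maximal,
and (\ref{leaf}) applies again. The root has a child with label $2n-8$, which gives the following.

\begin{theorem}\label{size}
For every $n\geq 8$ there is a tree with unique input bounds and $C^*\leq n+1$ on which the maximum size
algorithm has a legal run with $C=3n-8$.
\end{theorem}

\subsection*{Priority matchings}

A blocker has too small a degree to win a contest under the priority algorithm, so here the waiting
vertices must be made to block one another. A {\sl block of order} $t$ is a complete bipartite graph with
inputs $u_1,\ldots,u_{t+1}$ and outputs $v_1,\ldots,v_t$. Let $\gamma(u_iv_j)$ be the member of
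$\{1,\ldots,t+1\}$ that is congruent to $i+j$ modulo $t+1$. This is a proper coloring in which $u_i$
misses color $i$. The edge $u_iv_j$ has bound $\gamma$ if $\gamma<i$, and bound $\gamma-1$ otherwise.
So every input has bounds $1,\ldots,t$. Figure~\ref{block} shows an example. The edge $u_{t+1}v_t$, which
has bound $t$, is the {\sl link} of the block.

\begin{figure}[h]
$$
\begin{array}{c|ccc}
b & v_1&v_2&v_3\\ \hline
u_1&1&2&3\\ u_2&2&3&1\\ u_3&3&1&2\\ u_4&1&2&{\bf 3}
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\gamma & v_1&v_2&v_3\\ \hline
u_1&2&3&4\\ u_2&3&4&1\\ u_3&4&1&2\\ u_4&1&2&{\bf 3}
\end{array}
$$
\caption{Bounds and colors in a block of order 3, with the link in bold}
\label{block}
\end{figure}

For $1\leq t\leq n/2$, define a graph $P_{n,t}$ as follows. Start with a block of order $t$, and give each
of its inputs pendant edges with bounds $t+1,\ldots,n$. Then, for each output $v$ of this block and each
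$s=1,\ldots,t-1$, take a new copy of $P_{n,s}$ and move the output end of its top block's link to $v$.
The graph is simple, and every input has exactly the bounds $1,\ldots,n$.

Let $h=\lfloor n/2\rfloor$ and consider $P_{n,h}$. An output in a block of order $t$ has no bounds above
$t$. For $k\leq t$, it has at most $(t+2-k)+(t-k)\leq n-k+1$ edges with bounds $\geq k$. Hence $D=n$.
For a good coloring, use $\gamma$ on the block edges that were not moved. A link that was moved from a
block of order $s$ to a block of order $t$ gets color $t+1+s\leq 2t\leq n$. An input in a block of order $s$
now has at most one color above $s$, so the pendant rule gives $C^*\leq n+1$.

In step $s<h$ of the intended run, every block of order $s$ colors its link and the edges
$u_1v_1,\ldots,u_sv_s$, while the inputs in blocks of higher order are idle. Suppose that the earlier steps
went this way. Then the blocks of order less than $s$ are cut off from the others, since their links are
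colored. The links of blocks of order greater than $s$ are not yet pending. So a block of order $t>s$,
together with the $t$ blocks of order $s$ attached to it, is a union of components of the pending graph.
The intended matching covers all its outputs, and all its inputs have $d_s=n$ and $p_s=s$. No matching can
cover more inputs, and the rules do not distinguish among them. So the step is legal for all four algorithms.

In step $h$, the $h+1$ inputs of the top block have only $h$ pending neighbors. One of them is idle again,
and it still has all $n$ of its edges to color.

\begin{theorem}\label{priority}
For every $n\geq 2$ there is a simple bipartite graph with unique input bounds, $D=n$ and $C^*\leq n+1$, on
which each of the four algorithms has a legal run with $C\geq\lfloor 3n/2\rfloor$.
\end{theorem}

So the bound $\lfloor 3D/2\rfloor$ for the priority algorithm is attained for every $D\geq 2$.

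\subsection*{Maximum degree matchings}

The maximum degree algorithm protects only the vertices of largest lag. We can therefore use blockers
against any vertex, provided that some other part of the graph stays ahead of it. Let $n\geq 18$ be a multiple
of 6 and let $h=n/2$. The instance is the disjoint union of $P_{n+1,h}$ and graphs $Q_L$, one for each $L$ with
$h<L\leq 2n/3-2$. To define $Q_L$, let
$$
k=2L+3-n,\qquad t=k+L+1=3L+4-n ,
$$
and note that $5\leq k\leq L/2$ and $t\leq n-2$. Divide the steps $k+1,\ldots,t-1$ into
$$
I=\{t-2,t-4,\ldots,t-2k\}
$$
and a set $J$ containing the other $L-k$ steps. Take a block of order $L+1$ and add $k$ to all its bounds, so that
they run from $k+1$ to $t$. Give each of its inputs pendant edges with bounds $t+1,\ldots,n$, and blockers for the
steps in $I$, using bounds $1,\ldots,k$. Give each of its outputs blockers for the steps in $J$.

Each block input has exactly the bounds $1,\ldots,n$. Each block output has degree $(L+2)+(L-k)+1=n$.
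Color the block with $\gamma+k$ and the blocker edges at its inputs with their bounds. Give the remaining edges at
its outputs unused colors $\leq n$, and apply the pendant rule. This colors $Q_L$ without exceeding $n+1$.
So the whole instance has $D=n+1$ and $C^*\leq n+2$.

The intended run treats $P_{n+1,h}$ as before. In steps $1,\ldots,t-1$, the graph $Q_L$ colors only the edges that
were added with its blockers, in the way described earlier. Each of its block inputs is idle in $t-1-k=L$ of these
steps. In step $t$ its pending graph is just the block, so one of them is idle again and reaches lag $L$.
Consequently, if the run has gone as intended before step $s$, then
\begin{equation}\label{front}
\Lambda_s\geq j \qquad\hbox{if}\qquad
\begin{cases}
0\leq j\leq h \hbox{ and } s\geq j+1, & \hbox{or}\\
h<j\leq 2n/3-2 \hbox{ and } s\geq 3j+5-n .
\end{cases}
\end{equation}
The first case comes from $P_{n+1,h}$ and the second from $Q_j$.

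We now check that a step $s<t$ is legal in $Q_L$. Whenever block edges are pending, one whole side of the block is
matched. So the matching has maximum size by (\ref{leaf}), and it suffices to show that no idle vertex has lag
$\Lambda_s$. Blockers and leaves have at most $n+1-s$ uncolored edges, so their lags are negative, whereas
$\Lambda_s\geq 0$.

Suppose that a block vertex is idle in step $s$ and has been idle $j$ times before. Its lag is $j-1$, so we need
$\Lambda_s\geq j$. If $j\leq h$, this is the first case of (\ref{front}). Assume that $j>h$.
\begin{itemize}
\item An input has $L$ idle steps before step $t$. The last is $t-1$, and consecutive ones are at most two apart.
So $j\leq L-1$ and $s\geq t-1-2(L-1-j)$.
\item An output is idle in steps $2,\ldots,k$ and in the steps of $I$. Since $j>h\geq k$, we have $s\in I$.
So $j\leq 2k-2\leq L-2$ and $s=t-2-2(2k-2-j)$.
\end{itemize}
In both cases, $j<L$ and
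$$
s\geq t+1-2(L-j)\geq t+1-3(L-j)=3j+5-n .
$$
The second case of (\ref{front}) applies, and so the run is legal by induction on $s$. Eventually an input with
uncolored edges has lag $2n/3-2$, which forces $C\geq D+2n/3-2$.

\begin{theorem}\label{degree}
For every $n\geq 18$ divisible by 6, there is a simple bipartite graph with unique input bounds and $C^*\leq n+2$
on which the maximum degree algorithm has a legal run with $C\geq 5n/3-1$.
\end{theorem}

Theorems~\ref{upper} to~\ref{degree} establish the first three rows of Table~\ref{results}.

\section{Online Scheduling}

We begin the analysis of LPF with the case of unique input bounds. For each input $u$, let
$\lambda_s(u)=p_s(u)-1$. At most one new edge becomes pending at $u$ in each step, so (a) and (b) of
Lemma~\ref{chain} hold. The LPF rule gives (c) at every output.

Suppose that an input is idle while it has $p\geq 1$ pending edges. By Lemma~\ref{hall}, some output has at least
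$p+1$ pending edges to inputs with $\lambda\geq p-1$. Lemma~\ref{chain} then gives $2p\leq D$. By induction on the
step, no input ever has more than $\lfloor D/2\rfloor+1$ pending edges. If an output is idle with $p\geq 1$ pending
edges, Lemma~\ref{hall} yields an input with at least $p+1$, so again $p\leq D/2$. If $C>D$, we apply this to the
idle vertex of Lemma~\ref{critical}, and (\ref{lag}) gives $C-D=L+1\leq p_t(x)\leq D/2$.
Theorem~\ref{priority} supplies the lower bound.

\begin{theorem}\label{lpf1}
On bipartite instances with unique input bounds, every legal run of LPF has $C\leq 3D/2$, and the performance
ratio is exactly $3/2$.
\end{theorem}

Thus a crossbar that runs LPF with no speedup finishes within $3/2$ times the finishing time of an ideal
output-queued switch.

Now allow arbitrary bounds. Assume that $C>D$, take $x$, $t$ and $L$ from Lemma~\ref{critical}, and let $p=p_t(x)$.
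By (\ref{lag}), both $p$ and $t$ are at least $L+1$. By Lemma~\ref{hall}, some vertex $v$ has at least $p+1$ pending
edges to vertices that each have at least $p$ pending edges. By (\ref{count}), one of these edges, say $uv$, has a
bound $r\leq D-p$. In each of the steps $r,\ldots,t-1$, either $u$ or $v$ is matched, so $t-r\leq (D-p)+(D-p-1)$.
Hence $4(L+1)\leq t+3p\leq 3D-1$, and $C\leq(7D-1)/4$.

To show that this is tight, we use a blocking device that works on either side of the graph. A {\sl wall} for step
$s$ at a vertex $w$ consists of a new complete bipartite graph with sides $Y$ and $Z$, where $|Y|=|Z|+1$, and a
{\sl link} from $w$ to one vertex of $Y$, called the {\sl tip}. The edges between $Y$ and $Z$ are {\sl interior}, and
the {\sl strength} of the wall is $|Z|$. In the intended run, the pending edges at $Y\cup Z$ in step $s$ are exactly
the link and all the interior edges. That step colors the link and an interior matching that covers the rest of
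$Y\cup Z$. The wall is then cut off from the rest of the graph, and we ignore it.

A matching has maximum vertex weight if it has no augmenting path, and no even alternating path from an idle vertex to
a vertex of smaller weight~\cite[Lemma 6]{gss}. An alternating path that enters a wall through its matched link cannot
leave it or reach an idle vertex, and every vertex of $Y$ has at least $|Z|$ pending edges. So step $s$ is legal for
LPF if the following condition holds.
\begin{quote}
$(\ast)$\quad Every pending neighbor of an idle vertex $x$ is matched to the tip of a wall for step $s$ whose strength
is at least $p_s(x)$.
\end{quote}

Fix $m\geq 1$. We define three types of wall. To {\sl screen} a vertex in step $s$ means to give it a wall for step $s$
whose link has bound $s$, of type A if $s\leq 2m$ and of type C if $2m<s\leq 3m$. Each definition uses only walls for
earlier steps, so the recursion ends.
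\begin{itemize}
\item[A.] Here $s\leq 2m$, and the link may have any bound $r\leq s$. The strength is $2m$, and the interior edges have
bound $s$. The tip is screened in steps $r,\ldots,s-1$.
\item[B.] Here $s=2m+r$ with $1\leq r\leq m$, and the link has bound $r$. The strength is $2m$, and the interior edges have
bound $2m+1$. The tip is screened in steps $r,\ldots,2m$. Every vertex of $Y\cup Z$ gets a type B wall for each of the
steps $2m+1,\ldots,s-1$.
\item[C.] Here $s=2m+r$ with $1\leq r\leq m$, and the link has bound $s$. The strength is $s$. The interior is partitioned
into matchings $M_0,\ldots,M_s$, and the edges of $M_i$ have bound $\min\{2m-r+1+i,\,s\}$. For $i=1,\ldots,r$, every vertex
of $Z$ gets a type A wall for step $2m-r+i$ with link bound $i$. Every vertex of $Y$ gets a type B wall for each of the
steps $2m+1,\ldots,s-1$.
\end{itemize}
The instance starts from a star with center $u$ and edges $ux_i$ of bound $i$, for $1\leq i\leq 4m$. For $i\leq 3m$, the
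vertex $x_i$ is screened in steps $i,\ldots,3m$. All links are bridges, so the graph is simple and bipartite.

We verify $(\ast)$ for steps up to $3m$. In step $s$, the center has $s$ pending edges, and its pending neighbors are
screened by walls of strength at least $s$. Next, consider the vertices of a wall before its own step $s$.
\begin{itemize}
\item In type A, only the tip can have pending edges, and it is then screened.
\item In type B, all vertices are matched in steps $2m+1,\ldots,s-1$. In earlier steps, an idle vertex has fewer than $r$
pending edges, and they all lead to screened tips.
\item In type C, the vertices of $Z$ are matched to type A walls in steps $2m-r+1,\ldots,2m$, and those of $Y$ are matched to
type B walls in steps $2m+1,\ldots,s-1$. No interior edge is pending before these steps. Any link that is pending at an idle
vertex leads to a screened tip. An idle vertex of $Y$ has at most $r-1$ pending links and $r$ pending interior edges. An idle
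vertex of $Z$ has either at most $r$ pending links and nothing else, or at most $2r-1$ pending interior edges and nothing else.
All these totals are less than $2m$.
\end{itemize}
So the run is legal. The center is idle for $3m$ steps and has degree $4m$, giving $C\geq 7m$.

For a good coloring, give each screening link its bound plus one. Give all other links, and the edges of the star, their
bounds. At a screened vertex, the screens occupy consecutive steps, starting from the largest bound of its other non-interior
edges, so these colors do not conflict. Color the interior of a type A wall with $s+2,\ldots,s+2m+2$, and that of a type B wall
with $2m+2,\ldots,4m+2$. In both cases the links that touch the wall have smaller colors. The links that touch a type C wall have
colors at most $r$, apart from its own link, which has color $s+1$. So $M_0,\ldots,M_s$ can take, in order, the $s+1$ colors in
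$2m-r+1,\ldots,4m+2$ other than $s+1$. Hence $C^*\leq 4m+2$.

\begin{theorem}\label{lpf2}
On bipartite instances with unrestricted bounds, every legal run of LPF has $C\leq(7D-1)/4$, and the performance ratio is exactly
$7/4$, even on simple graphs.
\end{theorem}

\section{General Graphs}

Turner also asks how the algorithms behave on graphs that are not bipartite. Let $G$ be any simple graph. Run the priority
algorithm for steps $1,\ldots,\bmax-1$, then color the remaining edges by Vizing's theorem~\cite{vizing}, starting from color
$\bmax$. The largest color is at most $D+\Lambda_{\bmax}+1$.

To bound the lag, we use a standard consequence of Tutte's theorem~\cite{lp}. A graph has a matching that covers a vertex set $S$ if,
for every vertex set $X$, deleting $X$ leaves at most $|X|$ components that are contained in $S$.

Suppose that the largest lag rises from $L\geq 0$ to $L+1$ in a step $t<\bmax$, and let $S$ be the set of vertices with lag $L$.
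No matching of pending edges covers $S$, and by (\ref{lag}) each vertex of $S$ has at least $L+1$ pending edges. Assume that no vertex
has more than $L$ pending edges to $S$, and delete any set $X$ from the pending graph. A component that has $k$ vertices, all in $S$,
sends at least
$$
k\,\bigl(L+1-\min\{k-1,L\}\bigr)\geq L+1
$$
edges to $X$. But $X$ receives at most $L|X|$ edges from $S$. So there are at most $|X|$ such components and $S$ can be covered, a
contradiction. Hence some vertex has at least $L+1$ pending edges to $S$, and Lemma~\ref{chain} gives $2L+1\leq D$. It follows that
$\Lambda_{\bmax}\leq\lceil D/2\rceil$.

\begin{theorem}
On every simple graph, the priority algorithm, completed by a Vizing coloring from step $\bmax$ on, uses no color above
$\lceil 3D/2\rceil+1$.
\end{theorem}

\section{Closing Remarks}

The ratios $3$, $5/3$ and $3/2$ rank the three matching algorithms in the same order as the experiments in~\cite{turner}. They also
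show that the near-optimal results seen there cannot be turned into worst-case guarantees for these algorithms as they are defined.
Our lower bounds concern particular algorithms, and do not limit what other methods can achieve for the problem.

The examples depend on unfavorable tie-breaking, and their size grows at least exponentially with $D$. We do not know whether a simple
tie-breaking rule brings the priority algorithm below $3/2$, or what its ratio is when the number of vertices is polynomial in $D$.
We have not determined the ratios of the greedy and augmenting path algorithms of~\cite{turner}, which do not assign colors in increasing
order.

\begin{thebibliography}{99}

\bibitem{gss}
G. R. Gupta, S. Sanghavi and N. B. Shroff.
``Node weighted scheduling,'' arXiv:0902.1169, 2009.

\bibitem{gl}
A. Gy\'arf\'as and J. Lehel.
``On-line and first fit colorings of graphs,'' {\sl Journal of Graph Theory} 12, 1988.

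\bibitem{jrs}
H. Jahanjou, R. Rajaraman and D. Stalfa.
``Scheduling flows on a switch to optimize response times,'' arXiv:2005.09724, 2020.

\bibitem{lp}
L. Lov\'asz and M. D. Plummer.
{\sl Matching Theory}, North-Holland, 1986.

\bibitem{mm}
A. Mekkittikul and N. McKeown.
``A practical scheduling algorithm to achieve 100\% throughput in input-queued switches,''
{\sl Proceedings of IEEE INFOCOM}, 1998.

\bibitem{rs}
L. Rohwedder and L. Schnaars.
``3.415-approximation for coflow scheduling via iterated rounding,'' arXiv:2502.21197, 2025.

\bibitem{sgj}
Y. Sang, G. R. Gupta and B. Ji.
``Node-based service-balanced scheduling for provably guaranteed throughput and evacuation time performance,''
arXiv:1512.02328.

\bibitem{turner}
J. Turner.
``The bounded edge coloring problem and offline crossbar scheduling,''
technical report WUCSE-2015-07, arXiv:1512.09002, 2015.

\bibitem{vizing}
V. G. Vizing.
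``On an estimate of the chromatic class of a $p$-graph,'' {\sl Diskretnyi Analiz} 3, 1964.

\bibitem{wh}
T. Weller and B. Hajek.
``Scheduling nonuniform traffic in a packet-switching system with small propagation delay,''
{\sl IEEE/ACM Transactions on Networking} 5(6), 1997.

\end{thebibliography}

\end{document}
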